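# Covariance Adversary for Offline Reinforcement Learning: Robust Policy Improvement in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce Covariance Adversary for Pessimistic Evaluation (CAPE), a model-based offline reinforcement learning algorithm that attains the guarantees of ARMOR (Bhardwaj et al., 2023) in polynomial time. ARMOR is defined by a game whose inner problem is NP-hard for convex model classes. CAPE handles any class contained in $N$ affine spaces of dimension at most $D$, with coverage measured on those spaces. This includes finite classes, linear mixture MDPs and all convex classes. Its running time is polynomial in $N$, $D$, the sample size and the size of the MDP. With high probability, it returns a stationary policy that is no worse than an arbitrary reference policy. For finite classes it recovers ARMOR's error bound. For convex classes the dimension replaces $\log|\mathcal M|$, up to logarithms, and we prove a matching lower bound. The guarantee is also stronger than ARMOR's: the coverage of the reference drops out once some policy beats the reference by a detectable margin.

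## 1 Introduction

Offline reinforcement learning (RL) asks for a good policy given only logged transitions. The logs rarely cover the whole environment, so the usual goal is to compete with the policies they do cover. When a reference policy is already in use, one also wants to lose nothing by replacing it.

Pessimism over a set of plausible models achieves both goals. For a finite realizable class $\mathcal M$, Bhardwaj et al. (2023) prove that, with probability $1-\delta$, their algorithm ARMOR satisfies $J(\hat\pi)\ge J(\pi_{\rm ref})$ and

$$
J(\pi^\dagger)-J(\hat\pi)\lesssim\Big(\sqrt{\mathfrak C_{\mathcal M}(\pi^\dagger)}+\sqrt{\mathfrak C_{\mathcal M}(\pi_{\rm ref})}\Big)\frac{V_{\max}}{1-\gamma}\sqrt{\frac{\log(|\mathcal M|/\delta)}{n}}. \tag{1}
$$

Here $\pi^\dagger$ is any comparator and $\mathfrak C_{\mathcal M}$ is the model-based concentrability coefficient, which goes back to Uehara and Sun (2022).

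This guarantee does not come with an efficient algorithm. Its adversary must minimize a value difference over the plausible models. That problem contains robust policy evaluation, which is strongly NP-hard over a polytope (Wiesemann et al., 2013). Enumerating a net of a $D$-dimensional class takes time exponential in $D$. A weak adversary can void the safety guarantee, as Bhardwaj et al. point out. Penalizing each state-action pair separately is tractable, but does not give (1), as Section 3.1 shows.

In this work we obtain the guarantee without solving the hard game. We make three contributions.

1. **Polynomial time.** CAPE attains (1) for finite classes, and its dimension-dependent analogue for convex classes, by convex optimization. To our knowledge, no polynomial-time algorithm was known to attain the latter, even without the safety requirement.
2. **A stronger bound.** The term for $\pi_{\rm ref}$ becomes a threshold, beyond which it vanishes. ARMOR provably lacks this property.
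3. **Optimality.** For finite and for convex classes, no algorithm improves the worst-case rate by more than logarithmic factors.

The main technical step is a confidence ellipsoid that fits inside a total variation ball of radius $\tilde O(\sqrt{D/n})$ under the unknown data distribution. It needs no lower bound on transition probabilities or on covariance eigenvalues. Appendix C discusses earlier work and the origin of our tools.

## 2 Preliminaries

**Markov Decision Process.** The state and action spaces $\mathcal S,\mathcal A$ are finite, and we write $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A$. The discount $\gamma\in[0,1)$ and the initial distribution $d_0$ are known. A model $M$ has transitions $P_M$ and mean rewards $R_M\in[0,1]$. Policies are stationary and may be randomized.

In the true model $M^\star=(P^\star,R^\star)$, a policy $\pi$ has value functions $V^\pi,Q^\pi$, return $J(\pi)$ and normalized discounted occupancy $d^\pi$. These value functions lie in $[0,V_{\max}]$ for every $\pi$, where $V_{\max}\ge1$ is known.

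**Offline RL.** We observe $n=2m\ge4$ i.i.d. tuples $(x_i,r_i,s_i')$. The pair $x_i$ is drawn from an unknown distribution $\mu$. Given $x_i$, we have $s_i'\sim P^\star(\cdot\mid x_i)$, and $r_i\in[0,1]$ has mean $R^\star(x_i)$.

We identify a model with an array, and an observation with a vector:

$$
M(x)=\big(\tfrac12P_M(\cdot\mid x),\ R_M(x)/V_{\max}\big),\qquad z_i=\big(\tfrac12e_{s_i'},\ r_i/V_{\max}\big).
$$

Their coordinates are indexed by a set $\mathcal Y$ of size $|\mathcal S|+1$, and $\mathbb E[z_i\mid x_i]=M^\star(x_i)$. An array is *valid* if it represents a model. All observations and all rows of valid arrays lie in one convex set of $\ell_1$-diameter at most 2. Moreover,

$$
\|M(x)-M'(x)\|_1=\mathrm{TV}\big(P_M(\cdot\mid x),P_{M'}(\cdot\mid x)\big)+|R_M(x)-R_{M'}(x)|/V_{\max}. \tag{2}
$$

For a nonnegative vector $\rho$ on $\mathcal X$ and an array $\Delta$, write $|\rho|=\sum_x\rho(x)$ and $\|\Delta\|_\rho^2=\sum_x\rho(x)\|\Delta(x)\|_1^2$.

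**Assumption 1 (Realizability).** $M^\star\in\mathcal M$.

**Assumption 2 (Affine cover).** We are given affine spaces

$$
\mathcal F_k=\{M_k^0+\Phi_k\theta:\theta\in\mathbb R^{D_k}\},\qquad k=1,\dots,N,
$$

whose union $\mathcal F$ contains $\mathcal M$. Each $M_k^0$ is valid, each linear map $\Phi_k$ is injective, and $D_k\le D$.

Write $(\Phi_k\theta)(x,y)=\phi_{k,xy}^\top\theta$. A finite class has such a cover with $D=0$ and $N=|\mathcal M|$. A convex class has one with $N=1$, namely its affine hull. Linear mixture MDPs are of the second kind.

**Robust Policy Improvement.** The learner is given an arbitrary reference policy $\pi_{\rm ref}$. Following Cheng et al. (2022) and Bhardwaj et al. (2023), robust policy improvement (RPI) means that $J(\hat\pi)\ge J(\pi_{\rm ref})$ with high probability, for every hyperparameter in a known range.

## 3 Covariance Adversary for Pessimistic Evaluation (CAPE)

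CAPE has a pessimism parameter $\alpha$ and an optimization tolerance $\xi>0$. From the data it computes a valid model $\hat M_k\in\mathcal F_k$ and a matrix $A_k\succ0$ for each $k$, together with a set $\mathcal K$ of plausible indices. Section 4 gives the construction. The version space is the union over $k\in\mathcal K$ of the ellipsoids $\{\hat M_k+\Phi_k\theta:\theta^\top A_k\theta\le\alpha\}$.

Fix any $k_0\in\mathcal K$ and call $\hat M=\hat M_{k_0}=(\hat P,\hat R)$ the nominal model. The learner chooses a flow $q$ in this model, and the flow is allowed to lose mass. With $f_q(s)=(1-\gamma)d_0(s)+\gamma\sum_xq(x)\hat P(s\mid x)$, define

$$
\mathcal Q=\Big\{q\ge0:\sum_aq(s,a)\le f_q(s)\ \ \forall s\Big\},\qquad
\mathcal Q(\pi)=\big\{q\ge0:q(s,a)\le\pi(a\mid s)f_q(s)\ \ \forall s,a\big\}.
$$

Then $\mathcal Q(\pi)\subseteq\mathcal Q$. Every $q\in\mathcal Q$ has $|q|\le1$ and belongs to $\mathcal Q(\pi_q)$, where $\pi_q(\cdot\mid s)\propto q(s,\cdot)$, chosen arbitrarily if $q(s,\cdot)=0$.

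The adversary chooses an index $k$ and a covariance matrix $X$:

$$
\mathrm{Pen}(q)=\max_{k\in\mathcal K}\ \max_{X\succeq0,\ \mathrm{tr}(A_kX)\le\alpha}\ \sum_xq(x)\Big(\|\hat M_k(x)-\hat M(x)\|_1+\sum_y\sqrt{\phi_{k,xy}^\top X\phi_{k,xy}}\Big). \tag{3}
$$

When $D_k=0$, the sum over $y$ is zero. The objective is linear in $q$ and concave in $X$. Define

$$
\underline J(q)=\frac{\langle q,\hat R\rangle-V_{\max}\mathrm{Pen}(q)}{1-\gamma},\qquad
\overline J(q)=\frac{\langle q,\hat R\rangle+V_{\max}\mathrm{Pen}(q)}{1-\gamma}+V_{\max}(1-|q|).
$$

By solving two convex programs, CAPE finds $\hat q\in\mathcal Q$, $q'\in\mathcal Q(\pi_{\rm ref})$ and numbers $L,U$ such that

$$
\max_{\mathcal Q}\underline J-\xi\le L\le\underline J(\hat q),\qquad
\overline J(q')\le U\le\min_{\mathcal Q(\pi_{\rm ref})}\overline J+\xi. \tag{4}
$$

It returns $\hat\pi=\pi_{\hat q}$ if $L\ge U$, and $\hat\pi=\pi_{\rm ref}$ otherwise.

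### 3.1 An Illustrative Example

Why must one covariance serve all state-action pairs in (3)? Let $\gamma=0$ and $V_{\max}=1$, and let $n=D$ be a power of two. Let $h_1,\dots,h_D$ be the rows of a Hadamard matrix. There are $D$ equally likely states and three actions. Transitions are known, and the noiseless rewards are

$$
R_\theta(j,\text{idle})=\tfrac38,\qquad R_\theta(j,\text{probe})=\tfrac{1+\theta_j}2,\qquad R_\theta(j,\text{act})=\tfrac12+\tfrac{\langle h_j,\theta\rangle}{2D},
$$

where $\theta\in[-1,1]^D$ and $\theta^\star=0$. The behavior policy probes with probability $1/8$ and otherwise idles. The reference always idles, and $\pi^\dagger$ always acts.

By Markov's inequality, with probability at least $3/4$ at least half the states are never probed. For each $j$, take $\theta=-h_j$ on the unprobed coordinates and zero elsewhere. This parameter fits the data exactly and has $R_\theta(j,\text{act})\le1/4$. Probing an unprobed state has worst-case reward zero. A rule that takes the worst plausible reward separately at each pair therefore idles in every unprobed state, and loses at least $1/16$.

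No single model can depress all these rewards together. Indeed,

$$
\|\Phi\theta\|_{d^{\pi^\dagger}}^2=\frac{\|\theta\|_2^2}{4D^2},\qquad \|\Phi\theta\|_\mu^2=\frac{\|\theta\|_2^2}{32D}.
$$

The comparator has concentrability $8/D$ and the reference has concentrability zero. Theorem 1 below bounds the loss of CAPE by $\tilde O(D^{-1/2})+2\xi$.

### 3.2 Theoretical Analysis

**Definition 1 (Generalized concentrability).** For a set of arrays $\mathcal F$ and $\rho\ge0$, let

$$
\mathfrak C_{\mathcal F}(\rho)=\sup_{M\in\mathcal F}\frac{\|M-M^\star\|_\rho^2}{\|M-M^\star\|_\mu^2},
$$

where $0/0=0$. Write $\mathfrak C_{\mathcal F}(\pi)=\mathfrak C_{\mathcal F}(d^\pi)$.

By (2), $\mathfrak C_{\mathcal M}(\pi)$ is within a factor of two of the coefficient used by Bhardwaj et al. For every $\mathcal F$, we have $\mathfrak C_{\mathcal F}(\pi)\le\|d^\pi/\mu\|_\infty$.

We also allow policies that are only partly covered. For $G\subseteq\mathcal X$, the occupancy stopped on leaving $G$ is

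$$
d^{\pi,G}(x)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_\pi[x_t=x,\ x_0,\dots,x_t\in G].
$$

Fix $\delta\in(0,1]$ and set

$$
\lambda=\log\frac{3N(D+1)}\delta,\qquad \alpha_0=1300\,\lambda\,(1+D\log n),
$$

$$
\varepsilon(\pi)=\min_{G\subseteq\mathcal X}\Big\{V_{\max}\big(1-|d^{\pi,G}|\big)+\frac{90V_{\max}}{1-\gamma}\sqrt{\frac{\mathfrak C_{\mathcal F}(d^{\pi,G})\,\alpha}{n}}\Big\}.
$$

Taking $G=\mathcal X$ gives $\varepsilon(\pi)\le\frac{90V_{\max}}{1-\gamma}\sqrt{\mathfrak C_{\mathcal F}(\pi)\alpha/n}$.

**Theorem 1 (Absolute performance).** *Under Assumptions 1 and 2, let $\alpha\ge\alpha_0$. With probability at least $1-\delta$, the following hold for all comparators $\pi^\dagger$.*

*(i) $J(\pi^\dagger)-J(\hat\pi)\le\varepsilon(\pi^\dagger)+\varepsilon(\pi_{\rm ref})+2\xi$.*

*(ii) If some policy $\pi'$ satisfies $J(\pi')-J(\pi_{\rm ref})\ge\varepsilon(\pi')+\varepsilon(\pi_{\rm ref})+2\xi$, then*

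$$
J(\pi^\dagger)-J(\hat\pi)\le\varepsilon(\pi^\dagger)+\xi.
$$

For a finite class, $\mathcal F=\mathcal M$ and $\alpha_0=1300\log(3|\mathcal M|/\delta)$. With $\alpha=\alpha_0$, part (i) therefore recovers (1), up to the tolerance $\xi$. Part (ii) removes the reference term. Both parts can be informative when $\mathfrak C_{\mathcal M}(\pi_{\rm ref})=\infty$, where (1) is vacuous.

For a convex class of dimension $D\ge1$, part (i) gives (1) with $\mathfrak C_{\mathcal F}$ as the coefficient and $D\log n\,\log(6D/\delta)$ as the complexity. If $M^\star$ is anywhere in the relative interior of $\mathcal M$, then $\mathfrak C_{\mathcal F}=\mathfrak C_{\mathcal M}$. This is because shrinking an array towards $M^\star$ leaves the ratio in Definition 1 unchanged. If $M^\star$ is on the boundary, $\mathfrak C_{\mathcal F}$ is the supremum of that ratio over differences of two models in $\mathcal M$.

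Safety needs no coverage and has no error term.

**Theorem 2 (Robust policy improvement).** *Under Assumptions 1 and 2, let $\alpha\ge\alpha_0$. On the event of Theorem 1, $J(\hat\pi)\ge J(\pi_{\rm ref})$. This remains true if the two inequalities involving $\xi$ in (4) are dropped.*

**Theorem 3 (Running time).** *CAPE runs in time polynomial in $|\mathcal S|$, $|\mathcal A|$, $N$, $D$, $n$, the description length of its input, and $\log(2+\alpha/\xi)$.*

We count arithmetic operations and square roots as exact. The three theorems are proved in Appendix A.

## 4 Polynomial-Time Implementation

It remains to construct $\hat M_k$, $A_k$ and $\mathcal K$. Rounding a general confidence set to an ellipsoid can enlarge it by a factor of $\sqrt D$, which would spoil the rate. We instead build an estimator whose confidence set is an ellipsoid from the start.

### 4.1 A Weighted Least-Squares Approach

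Fix one affine space of dimension $D\ge1$ and drop the index $k$. Let $\Phi_x$ be the matrix with rows $\phi_{xy}^\top$. For positive weights $\omega\in\mathbb R^{\mathcal Y}$, put $\Sigma_x(\omega)=\sum_y\phi_{xy}\phi_{xy}^\top/\omega_y$. By Cauchy–Schwarz,

$$
\|\Phi_x\theta\|_1^2\le\|\omega\|_1\ \theta^\top\Sigma_x(\omega)\theta. \tag{5}
$$

Any weights of bounded total mass thus give a quadratic form that controls total variation. The next two lemmas choose weights that also keep the bias and the noise small. We write $\|\theta\|_A^2=\theta^\top A\theta$.

**Lemma 4 (Regularizer).** *One can compute $\Lambda\succ0$ and vectors $\nu_x$, with entries at least $1/|\mathcal Y|$ and $\|\nu_x\|_1=2$, such that for all $x$ and $\theta$,*

$$
\Sigma_x(\nu_x)\preceq\Lambda,\qquad \|\theta\|_\Lambda^2\le7D\max_{x'}\|\Phi_{x'}\theta\|_1^2.
$$

**Lemma 5 (Outcome weights).** *Given $A\succ0$ and $x$, one can deterministically compute $\omega\ge\nu_x$ with $\|\omega\|_1=3$ such that $A^+=A+\Sigma_x(\omega)$ satisfies*

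$$
\max_y\frac{\|\phi_{xy}\|_{(A^+)^{-1}}^2}{\omega_y^2}\le12\log\frac{\det A^+}{\det A}.
$$

Set $A^{(0)}=\lambda\Lambda$. For $t=1,\dots,m$, apply Lemma 5 to $(A^{(t-1)},x_t)$ to get $\omega_t$, and set $A^{(t)}=A^{(t-1)}+\Sigma_{x_t}(\omega_t)$. Let $A=A^{(m)}$ and

$$
\tilde\theta=A^{-1}\sum_{t=1}^m\Phi_{x_t}^\top\,\mathrm{diag}(\omega_t)^{-1}\big(z_t-M^0(x_t)\big).
$$

Among the parameters for which $M^0+\Phi\theta$ is valid, let $\hat\theta$ minimize $\|\theta-\tilde\theta\|_A$ to within an additive 1.

**Proposition 6 (Confidence ellipsoid).**

*(a) With probability at least $1-De^{-\lambda}$, we have $m\|\Phi\theta\|_\mu^2\le5\|\theta\|_A^2$ for all $\theta\in\mathbb R^D$.*

*(b) If $M^\star=M^0+\Phi\theta^\star$, then $\|\hat\theta-\theta^\star\|_A^2\le1300\lambda D\log n$ with probability at least $1-e^{-\lambda}$.*

Part (a) holds for all directions, including those that leave the set of valid models. The analysis of (3) depends on this.

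### 4.2 Algorithm Details

**Algorithm 1 (CAPE).**

1. For each $k$, run Section 4.1 on the first $m$ samples to obtain $A_k$ and $\hat M_k=M_k^0+\Phi_k\hat\theta_k$. If $D_k=0$, set $\hat M_k=M_k^0$.
2. For each pair $j,k$, put $\Delta_{jk}=\hat M_j-\hat M_k$ and compute
$$
Z_{jk}=\frac1m\sum_{i=m+1}^{n}\|\Delta_{jk}(x_i)\|_1\Big\langle\mathrm{sign}\,\Delta_{jk}(x_i),\ z_i-\frac{\hat M_j(x_i)+\hat M_k(x_i)}2\Big\rangle.
$$
3. Set $\mathcal K=\{k:\max_jZ_{jk}\le4\alpha/m\}$. If $\mathcal K$ is empty, return $\pi_{\rm ref}$.
4. Solve (4). Return $\pi_{\hat q}$ if $L\ge U$, and $\pi_{\rm ref}$ otherwise.

The last step can be checked without trusting the solver. Suppose positive numbers $v_{xy}$ satisfy

$$
\sum_{x,y}q(x)^2\phi_{k,xy}\phi_{k,xy}^\top/v_{xy}\preceq A_k.
$$

By Cauchy–Schwarz, the covariance term in (3) is then at most $(\alpha\sum_{x,y}v_{xy})^{1/2}$ for every feasible $X$. Any upper bound on $\mathrm{Pen}$ obtained this way yields values $L,U$ to which Theorem 2 applies.

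## 5 Discussion

*Does polynomial time cost anything statistically?*

In the worst case over finite or convex classes, it costs at most logarithmic factors.

**Proposition 7 (Lower bound).** *Let $\gamma\ge1/2$, $V_{\max}=1/(1-\gamma)$, $C\ge1$, $D\ge1$ and $n\ge CD/(1-\gamma)^2$. There are a convex class of dimension $D$ and a behavior policy such that $\mathfrak C_{\mathcal F}(\pi)\le2C$ for every policy and every true model in the class. For every learner, some model in the class has an optimal policy $\pi^\star$ with*

$$
\mathbb E\big[J(\pi^\star)-J(\hat\pi)\big]\ge\frac{V_{\max}}{60(1-\gamma)}\sqrt{\frac{CD}n}.
$$

*The same holds for a subclass of size $2^D$.*

**The coverage of the reference sets a threshold.** In Theorem 1(ii), the reference only affects how much data CAPE needs before it switches. ARMOR keeps paying for uncertainty about the reference, even when that policy is clearly inferior.

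**Proposition 8 (Separation from ARMOR).** *For $C\ge1$ and $n\ge8C$, there is a two-model instance with $\mathfrak C_{\mathcal M}(\pi_{\rm ref})=C$, $\mathfrak C_{\mathcal M}(\pi^\dagger)=0$ and $J(\pi^\dagger)-J(\pi_{\rm ref})=1/4$. With probability at least $1/2$, ARMOR with any radius at least 1 loses $\sqrt{C/(8n)}$ against $\pi^\dagger$. If $n\ge720^2C\alpha_0$ and $\xi\le1/16$, then CAPE with $\alpha=\alpha_0$ loses at most $\xi$ with probability at least $1-\delta$.*

This does not mean that CAPE is better on every instance. It bounds the two returns separately. When their errors cancel, ARMOR can outperform both its stated bound and CAPE.

## 6 Conclusion

We have shown that robust policy improvement and the generalized-concentrability rate can be achieved together by convex optimization, with a weaker dependence on the reference than in (1).

The result has several **limitations**. The error bounds do not depend on the number of states, but the running time does. The running time is polynomial in $N$ rather than $\log N$, so the exponential saving comes from affine structure. The output need not belong to a prescribed policy class. Finally, at the boundary of a convex class, $\mathfrak C_{\mathcal F}$ can exceed $\mathfrak C_{\mathcal M}$. We have not determined whether the smaller coefficient is efficiently attainable there.

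## References

- M. Bhardwaj, T. Xie, B. Boots, N. Jiang, C.-A. Cheng. Adversarial model for offline reinforcement learning. NeurIPS, 2023. arXiv:2302.11048.
- C.-A. Cheng, T. Xie, N. Jiang, A. Agarwal. Adversarially trained actor critic for offline reinforcement learning. ICML, 2022.
- M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. STOC, 2015.
- L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation.* Springer, 2001.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
- M. Hong, Z. Zhang, Y. Wu, Y. Xu. MoMA: Model-based mirror ascent for offline reinforcement learning. arXiv:2401.11380, 2024.
- Y. Jin, Z. Yang, Z. Wang. Is pessimism provably efficient for offline RL? ICML, 2021.
- F. John. Extremum problems with inequalities as subsidiary conditions. Courant Anniversary Volume, 1948.
- R. Kidambi, A. Rajeswaran, P. Netrapalli, T. Joachims. MOReL: Model-based offline reinforcement learning. NeurIPS, 2020.
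- D. Lewis. Finite dimensional subspaces of $L_p$. Studia Mathematica, 1978.
- M. Li, D. Kuhn, T. Sutter. Policy gradient algorithms for robust MDPs with non-rectangular uncertainty sets. arXiv:2305.19004, 2023.
- Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. Optimization Methods and Software, 1998.
- T. Nguyen-Tang, M. Yin, S. Gupta, S. Venkatesh, R. Arora. On instance-dependent bounds for offline reinforcement learning with linear function approximation. AAAI, 2023.
- M. Petrik, M. Ghavamzadeh, Y. Chow. Safe policy improvement by minimizing robust baseline regret. NeurIPS, 2016.
- P. Thomas, G. Theocharous, M. Ghavamzadeh. High confidence policy improvement. ICML, 2015.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
- M. Uehara, W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. ICLR, 2022.
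- L. van der Laan, N. Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375, 2026.
- Z. Wang, D. Zhou, J. Lui, W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.
- W. Wiesemann, D. Kuhn, B. Rustem. Robust Markov decision processes. Mathematics of Operations Research, 2013.
- T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. NeurIPS, 2021.
- A. Zanette, M. Wainwright, E. Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. NeurIPS, 2021.

## A Proofs for Sections 3 and 4

### A.1 Technical Tools

We use the following consequence of Lieb's theorem (Tropp, 2012, Corollary 3.3). For a fixed symmetric matrix $B$ and a bounded random symmetric matrix $Y$,

$$
\mathbb E\,\mathrm{tr}\exp(B+Y)\le\mathrm{tr}\exp(B+\log\mathbb Ee^Y). \tag{6}
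$$

**Lemma 9 (Adapted matrix Chernoff bound).** *Let $Y_1,\dots,Y_m$ be adapted $D\times D$ matrices with $0\preceq Y_t\preceq I$, and let $c=1-1/e$. With probability at least $1-De^{-\lambda}$,*

$$
c\sum_t\mathbb E_{t-1}Y_t\preceq\sum_tY_t+\lambda I.
$$

*Proof.* The scalar inequalities $\log v\le v-1$ and $e^{-v}\le1-cv$, the latter on $[0,1]$, give $\log\mathbb E_{t-1}e^{-Y_t}\preceq-c\,\mathbb E_{t-1}Y_t$. Put $S_t=\sum_{i\le t}(c\,\mathbb E_{i-1}Y_i-Y_i)$. By (6) and monotonicity of the trace exponential, $\mathrm{tr}\,e^{S_t}$ is a supermartingale starting at $D$. Markov's inequality gives $\Pr[\lambda_{\max}(S_m)\ge\lambda]\le De^{-\lambda}$. ∎

*Proof of Lemma 4.* Let $\mathcal W$ be the set of $W\succeq0$ such that, for each $x$, some probability vector $p_x$ satisfies $\Phi_xW\Phi_x^\top\preceq\mathrm{diag}(p_x)$. This set is closed and convex, and contains small multiples of the identity. It is bounded because $\mathrm{tr}(W\sum_x\Phi_x^\top\Phi_x)\le|\mathcal X|$ and $\Phi$ is injective.

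Choose $W\in\mathcal W$, with witnesses $p_x$, that maximizes $\log\det W$ to within 1. Put $\Lambda=W^{-1}$ and $\nu_x=p_x+\mathbf 1/|\mathcal Y|$. The matrix $\mathrm{diag}(\nu_x)^{-1/2}\Phi_xW^{1/2}$ has operator norm at most 1. Hence $\Sigma_x(\nu_x)\preceq\Lambda$.

Suppose $\max_x\|\Phi_x\theta\|_1\le1$. For $v=\Phi_x\theta$, Cauchy–Schwarz gives $vv^\top\preceq\mathrm{diag}((|v_y|)_y)$. Thus $\theta\theta^\top\in\mathcal W$, and so $W'=(DW+\theta\theta^\top)/(D+1)\in\mathcal W$. Therefore

$$
e\ge\frac{\det W'}{\det W}=\Big(\frac D{D+1}\Big)^D\Big(1+\frac{\|\theta\|_\Lambda^2}D\Big)\ge\frac1e\Big(1+\frac{\|\theta\|_\Lambda^2}D\Big).
$$

This gives $\|\theta\|_\Lambda^2\le(e^2-1)D\le7D$. The general case follows by scaling. ∎

*Proof of Lemma 5.* If $\Phi_x=0$, take $\omega=\nu_x+\mathbf 1/|\mathcal Y|$. Otherwise let $\Omega=\{\omega\ge\nu_x:\|\omega\|_1=3\}$, and define $F:\Omega\to\Omega$ by

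$$
\ell_y(\omega)=\|\phi_{xy}\|_{(A+\Sigma_x(\omega))^{-1}},\qquad F(\omega)=\nu_x+\frac{\ell(\omega)}{\|\ell(\omega)\|_1}.
$$

For $\omega,\omega'\in\Omega$, let $a$ and $b$ be the smallest and largest of the ratios $\omega'_y/\omega_y$, and put $\kappa(\omega,\omega')=b/a$. The two vectors have equal mass, so $a\le1\le b$. It follows that

$$
b^{-1}\big(A+\Sigma_x(\omega)\big)\preceq A+\Sigma_x(\omega')\preceq a^{-1}\big(A+\Sigma_x(\omega)\big).
$$

Hence $\sqrt a\,\ell(\omega)\le\ell(\omega')\le\sqrt b\,\ell(\omega)$, and $r=\|\ell(\omega')\|_1/\|\ell(\omega)\|_1$ lies in $[\sqrt a,\sqrt b]$. Since $\sqrt a/r\le1\le\sqrt b/r$, adding $\nu_x$ gives

$$
(\sqrt a/r)F(\omega)\le F(\omega')\le(\sqrt b/r)F(\omega).
$$

Thus $\kappa(F(\omega),F(\omega'))\le\sqrt{\kappa(\omega,\omega')}$.

On $\Omega$ we have $\kappa\le9|\mathcal Y|^2$. Start from $\nu_x+\mathbf 1/|\mathcal Y|$ and apply $F$ a total of $\lceil\log_2\log_2(9|\mathcal Y|^2)\rceil$ times. The result $\omega$ has $\kappa(\omega,F(\omega))\le2$, so $F(\omega)\le2\omega$. In particular, $\ell_y/\omega_y\le2\|\ell\|_1$ for $\ell=\ell(\omega)$. Finally,

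$$
\|\ell\|_1^2\le3\sum_y\frac{\ell_y^2}{\omega_y}=3\,\mathrm{tr}\big(I-(A^+)^{-1}A\big)\le3\log\frac{\det A^+}{\det A}.
$$

The first step is Cauchy–Schwarz. The last applies $1-v\le-\log v$ to each eigenvalue of $(A^+)^{-1}A$. ∎

### A.2 Least-Squares Guarantees

*Proof of Proposition 6.* Write $\Sigma_t=\Sigma_{x_t}(\omega_t)$. Since $\omega_t\ge\nu_{x_t}$, Lemma 4 gives $\Sigma_t\preceq\Lambda$.

(a) Apply Lemma 9 to $\Lambda^{-1/2}\Sigma_t\Lambda^{-1/2}$, with the filtration generated by $x_1,\dots,x_m$. With the stated probability,

$$
(1-1/e)\sum_t\mathbb E_{t-1}\Sigma_t\preceq\sum_t\Sigma_t+\lambda\Lambda=A.
$$

By (5), $\theta^\top(\mathbb E_{t-1}\Sigma_t)\theta\ge\|\Phi\theta\|_\mu^2/3$ for every $\theta$. The claim follows because $3/(1-1/e)<5$.

(b) Put $\zeta_t=\Phi_{x_t}^\top\mathrm{diag}(\omega_t)^{-1}(z_t-M^\star(x_t))$. Then

$$
A(\tilde\theta-\theta^\star)=\sum_t\zeta_t-\lambda\Lambda\theta^\star.
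$$

Both $M^0$ and $M^\star$ are valid, so $\max_x\|\Phi_x\theta^\star\|_1\le2$. By $A\succeq\lambda\Lambda$ and Lemma 4,

$$
\|\lambda\Lambda\theta^\star\|_{A^{-1}}^2\le\lambda\|\theta^\star\|_\Lambda^2\le28\lambda D.
$$

Now condition on $x_1,\dots,x_m$. This fixes $A$ and all the weights, and the $\zeta_t$ are independent with mean zero. Let $c_t=2\max_y\|\phi_{x_ty}\|_{A^{-1}}/\omega_{t,y}$. By the diameter bound in Section 2, $\|\zeta_t\|_{A^{-1}}\le c_t$, and changing $z_t$ moves $\zeta_t$ by at most $c_t$ in this norm.

We have $A^{(t)}\preceq A\preceq(\lambda+m)\Lambda$ and $\lambda\ge1$. Lemma 5 therefore gives

$$
\sum_tc_t^2\le48\sum_t\log\frac{\det A^{(t)}}{\det A^{(t-1)}}\le48D\log(1+m/\lambda)\le48D\log n.
$$

By independence, $\mathbb E\|\sum_t\zeta_t\|_{A^{-1}}\le\sqrt{48D\log n}$. McDiarmid's inequality shows that, with probability at least $1-e^{-\lambda}$,

$$
\Big\|\sum_t\zeta_t\Big\|_{A^{-1}}\le\big(1+\sqrt{\lambda/2}\big)\sqrt{48D\log n}.
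$$

Adding the bias and using $\lambda,\log n\ge1$, we get $\|\tilde\theta-\theta^\star\|_A\le17.2\sqrt{\lambda D\log n}$. The parameter $\theta^\star$ is feasible in the definition of $\hat\theta$, so

$$
\|\hat\theta-\theta^\star\|_A\le2\|\tilde\theta-\theta^\star\|_A+1\le36\sqrt{\lambda D\log n}.
$$

Squaring proves (b). ∎

### A.3 Guarantees about the Version Space

Fix $k^\star$ with $M^\star\in\mathcal F_{k^\star}$, and write $u=\sqrt{\alpha/m}$.

**Lemma 10.** *Let $\alpha\ge\alpha_0$. With probability at least $1-\delta$, all of the following hold.*

*(a) $m\|\Phi_k\theta\|_\mu^2\le5\|\theta\|_{A_k}^2$ for all $k$ and $\theta$.*

*(b) $M^\star=\hat M_{k^\star}+\Phi_{k^\star}\theta$ for some $\theta$ with $\|\theta\|_{A_{k^\star}}^2\le\alpha$.*

*(c) $k^\star\in\mathcal K$, and $\|\hat M_k-M^\star\|_\mu\le9u$ for every $k\in\mathcal K$.*

*Proof.* Parts (a) and (b) are trivial for spaces of dimension zero. By Proposition 6, they fail with probability at most $(ND+1)e^{-\lambda}$. Together they imply $\|\hat M_{k^\star}-M^\star\|_\mu\le\sqrt5\,u$.

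Condition on a first half of the data for which (a) and (b) hold. Fix $k$, and let $\Delta=\Delta_{k^\star k}$ and $\tau=\|\Delta\|_\mu$. Each summand of $Z_{k^\star k}$ has absolute value at most $2\|\Delta(x_i)\|_1\le4$, so its second moment is at most $4\tau^2$. Also,

$$
M^\star-\tfrac12(\hat M_{k^\star}+\hat M_k)=\tfrac12\Delta+(M^\star-\hat M_{k^\star}).
$$

By Cauchy–Schwarz, each summand therefore has mean at least $\tau^2/2-\sqrt5\,\tau u$. Bernstein's inequality and $\lambda\le\alpha/1300$ show that, with probability at least $1-e^{-\lambda}$,

$$
Z_{k^\star k}\ge\frac{\tau^2}2-\sqrt5\,\tau u-\tau\sqrt{\frac{8\lambda}m}-\frac{16\lambda}{3m}\ge\frac{\tau^2-5\tau u-u^2}2. \tag{7}
$$

Take a union bound over $k$. The total failure probability is at most $(ND+1+N)e^{-\lambda}\le\delta$.

The right side of (7) is at least $-4u^2$ for every $\tau$. Since $Z_{kk^\star}=-Z_{k^\star k}$, we get $k^\star\in\mathcal K$. If $k\in\mathcal K$, then (7) gives $\tau^2-5\tau u\le9u^2$, so $\tau\le6.5u$. The triangle inequality completes (c). ∎

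From now on we work on the event of Lemma 10.

**Lemma 11 (Penalty).** *The function $\mathrm{Pen}$ is nondecreasing in each coordinate of $q\ge0$, and*

$$
\sum_xq(x)\|M^\star(x)-\hat M(x)\|_1\le\mathrm{Pen}(q). \tag{8}
$$

*If $\rho\ge0$ and $|\rho|\le1$, then $\mathrm{Pen}(\rho)\le30\sqrt{\mathfrak C_{\mathcal F}(\rho)\alpha/n}$.*

*Proof.* Monotonicity holds because the coefficients of $q$ in (3) are nonnegative. For (8), take $k=k^\star$ and $X=\theta\theta^\top$, with $\theta$ from Lemma 10(b), and use the triangle inequality.

For the last claim, assume $C=\mathfrak C_{\mathcal F}(\rho)<\infty$, and fix $k\in\mathcal K$ and a feasible $X$. Since $|\rho|\le1$, every array $\Delta$ satisfies $\sum_x\rho(x)\|\Delta(x)\|_1\le\|\Delta\|_\rho$. The first term of (3) is therefore at most

$$
\|\hat M_k-M^\star\|_\rho+\|\hat M-M^\star\|_\rho\le18\sqrt C\,u.
$$

Next, apply Definition 1 to $M_k^0+t\Phi_k\theta$ and let $t\to\infty$. This gives $\|\Phi_k\theta\|_\rho\le\sqrt C\|\Phi_k\theta\|_\mu$ for all $\theta$. Draw $g\sim\mathcal N(0,X)$, and let $c_G=1/\mathbb E|\mathcal N(0,1)|<1.26$. Using Lemma 10(a) and Jensen's inequality,

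$$
\begin{aligned}
\sum_x\rho(x)\sum_y\sqrt{\phi_{k,xy}^\top X\phi_{k,xy}}
&=c_G\,\mathbb E\sum_x\rho(x)\|(\Phi_kg)(x)\|_1\\
&\le c_G\sqrt C\ \mathbb E\|\Phi_kg\|_\mu\\
&\le c_G\sqrt{5C\,\mathrm{tr}(A_kX)/m}\ \le\ 3\sqrt C\,u.
\end{aligned}
$$

The two terms sum to at most $21\sqrt{2C\alpha/n}\le30\sqrt{C\alpha/n}$. ∎

**Lemma 12 (Certificates).** *For every policy $\pi$:*

*(a) every $q\in\mathcal Q(\pi)$ satisfies $\underline J(q)\le J(\pi)\le\overline J(q)$;*

*(b) some $q\in\mathcal Q(\pi)$ satisfies $\overline J(q)-\underline J(q)\le\varepsilon(\pi)$.*

*Proof.* (a) Let $\sigma(s,a)=\pi(a\mid s)f_q(s)-q(s,a)\ge0$. Summing gives $|\sigma|=(1-\gamma)(1-|q|)$. The Bellman equation $Q^\pi=R^\star+\gamma P^\star V^\pi$ yields

$$
\langle\sigma,Q^\pi\rangle=(1-\gamma)J(\pi)+\gamma\langle q,\hat PV^\pi\rangle-\langle q,R^\star+\gamma P^\star V^\pi\rangle.
$$

Rearranging,

$$
(1-\gamma)J(\pi)=\langle q,\hat R\rangle+\langle\sigma,Q^\pi\rangle+\big\langle q,\ R^\star-\hat R+\gamma(P^\star-\hat P)V^\pi\big\rangle.
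$$

The middle term lies in $[0,V_{\max}|\sigma|]$. By (2) and (8), the last term has absolute value at most $V_{\max}\mathrm{Pen}(q)$. This proves (a).

(b) Let $G$ attain the minimum defining $\varepsilon(\pi)$, and put $\rho=d^{\pi,G}$. Define

$$
b(s,a)=(1-\gamma)\mathbf 1_G(s,a)\pi(a\mid s)d_0(s),\qquad
(Tv)(s,a)=\mathbf 1_G(s,a)\pi(a\mid s)\sum_xv(x)P^\star(s\mid x).
$$

Then $\rho=\sum_{t\ge0}\gamma^tT^tb$. Define $T_\wedge$ in the same way, with the entrywise minimum $\min(P^\star,\hat P)$ in place of $P^\star$, and set $q=\sum_{t\ge0}\gamma^tT_\wedge^tb$.

We have $0\le q\le\rho$. The identity $q=b+\gamma T_\wedge q$ shows that $q\in\mathcal Q(\pi)$. Moreover,

$$
\rho-q=\gamma T(\rho-q)+\gamma(T-T_\wedge)q.
$$

The operator $T$ does not increase the mass of a nonnegative vector. Summing the last display and using (8) therefore gives

$$
(1-\gamma)(|\rho|-|q|)\le\sum_xq(x)\,\mathrm{TV}\big(P^\star(\cdot\mid x),\hat P(\cdot\mid x)\big)\le\mathrm{Pen}(q).
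$$

By Lemma 11,

$$
\begin{aligned}
\overline J(q)-\underline J(q)&=V_{\max}(1-|q|)+\frac{2V_{\max}}{1-\gamma}\mathrm{Pen}(q)\\
&\le V_{\max}(1-|\rho|)+\frac{3V_{\max}}{1-\gamma}\mathrm{Pen}(\rho)\ \le\ \varepsilon(\pi).
\end{aligned}
$$

This proves (b). ∎

### A.4 Proof of Main Theorems

*Proof of Theorem 1.* Lemma 12 and (4) give, for every policy $\pi$,

$$
J(\pi)-\varepsilon(\pi)-\xi\le L\le J(\pi_{\hat q}),\qquad U\le J(\pi_{\rm ref})+\varepsilon(\pi_{\rm ref})+\xi. \tag{9}
$$

If $L\ge U$, then $\hat\pi=\pi_{\hat q}$, and (9) gives $J(\pi^\dagger)-J(\hat\pi)\le\varepsilon(\pi^\dagger)+\xi$. If $L<U$, then $\hat\pi=\pi_{\rm ref}$ and

$$
J(\pi^\dagger)-\varepsilon(\pi^\dagger)-\xi\le L<U\le J(\hat\pi)+\varepsilon(\pi_{\rm ref})+\xi.
$$

This proves (i). Under the hypothesis of (ii), applying (9) to $\pi'$ gives $L\ge U$, so the first case holds. ∎

*Proof of Theorem 2.* If CAPE returns $\pi_{\rm ref}$, the claim is immediate. Otherwise, Lemma 12(a) gives

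$$
J(\hat\pi)\ge\underline J(\hat q)\ge L\ge U\ge\overline J(q')\ge J(\pi_{\rm ref}).
$$

This chain does not use the near-optimality of $\hat q$ or $q'$. ∎

*Proof of Theorem 3.* The weights of Lemma 5 take $O(\log\log(9|\mathcal Y|^2))$ matrix inversions per sample and per affine space. The statistics $Z_{jk}$ take $O(N^2n|\mathcal Y|)$ operations.

The remaining steps are convex programs with bounded feasible sets. Each feasible set is either an explicit polytope or has an explicit interior point. The ellipsoid method solves such programs in time polynomial in their size and the logarithm of the inverse accuracy (Grötschel et al., 1988). There are four kinds.

- The program in Lemma 4 maximizes $\log\det W$ under linear matrix inequalities, to accuracy 1. It is strictly feasible at a small multiple of $I$ with uniform $p_x$.
- The computation of $\hat\theta$ minimizes a norm over a polytope, to accuracy 1.
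- Evaluating $\mathrm{Pen}(q)$ requires at most $N$ concave maximizations. After a linear change of variables, each is over $\{X\succeq0:\mathrm{tr}X\le1\}$. The coefficients of $q$ at an approximate maximizer form an approximate subgradient.
- The two programs in (4) are over explicit polytopes inside $\{q\ge0:|q|\le1\}$, and use the preceding evaluation as an oracle.

It remains to bound the Lipschitz constant in the last item. For feasible $X$, Cauchy–Schwarz and $\Sigma_x(\nu_x)\preceq\Lambda\preceq A$ give

$$
\sum_y\sqrt{\phi_{xy}^\top X\phi_{xy}}\le\sqrt{2\,\mathrm{tr}(\Sigma_x(\nu_x)X)}\le\sqrt{2\alpha}.
$$

Thus $\mathrm{Pen}$ is $(2+\sqrt{2\alpha})$-Lipschitz in $\ell_1$. Solve and evaluate both programs to accuracy $\xi/3$. Subtracting $\xi/3$ from the first computed value and adding $\xi/3$ to the second gives $L,U$ satisfying (4). ∎

## B Proofs for Section 5

*Proof of Proposition 7.* Put $H=1/(1-\gamma)$ and $\eta=\frac18\sqrt{D/n}$, and let $\theta\in[-\eta,\eta]^D$. For each $i\le D$ there are a decision state $u_i$ and two probe states $v_i^0,v_i^1$. There is also an absorbing state $\bot$. The initial distribution puts mass $1/(2D)$ on each $u_i$ and each $v_i^0$. The reward is 1 at decision states and 0 elsewhere. The transitions are as follows.

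- From $v_i^0$ or $v_i^1$, every action leads to $v_i^1$ with probability $\frac12+\theta_i$, and to $v_i^0$ otherwise.
- At $u_i$, action $\pm$ leads to $\bot$ with probability $\sqrt C(\eta\mp\theta_i)$, and stays at $u_i$ otherwise.
- At $u_i$, a third action always leads to $\bot$. The behavior policy takes it, and $\mu$ is the resulting occupancy.

For every direction $\theta$, we have $\|\Phi\theta\|_\mu^2=\|\theta\|_2^2/(2D)$. Every policy has $\|\Phi\theta\|_{d^\pi}^2\le(1+C)\|\theta\|_2^2/(2D)$. Hence $\mathfrak C_{\mathcal F}(\pi)\le2C$.

Draw $\theta$ uniformly from $\{\pm\eta\}^D$. The optimal value at $u_i$ is $H$. Let $p_i$ be the probability that $\hat\pi$ does not choose $\mathrm{sign}(\theta_i)$ at $u_i$. It then leaves $u_i$ with probability at least $f_i=2\sqrt C\eta p_i$ per step, and $Hf_i\le1/4$. Its loss at $u_i$ is at least

$$
H-\frac H{1+\gamma Hf_i}\ge\frac25H^2f_i.
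$$

Flipping $\theta_i$ affects only samples from the $i$th probe pair, which has mass $1/(2D)$. Conditionally on this pair, the current state is $v_i^1$ with probability $\gamma(\frac12+\theta_i)$. By data processing and the chain rule, the current and next states each contribute at most

$$
\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\eta)\,\|\,\mathrm{Ber}(\tfrac12-\eta)\big)\le\tfrac{32}3\eta^2.
$$

The two laws of the dataset therefore have divergence at most $1/6$. By Pinsker's inequality, their total variation distance is less than $1/3$. The two-point testing bound gives $\mathbb Ep_i\ge1/3$. The expected loss is thus at least

$$
\frac1{2D}\sum_i\frac45H^2\sqrt C\,\eta\ \mathbb Ep_i\ge\frac{H^2}{60}\sqrt{\frac{CD}n}.
$$

Some $\theta\in\{\pm\eta\}^D$ has expected loss at least this average. ∎

*Proof of Proposition 8.* Take one state, $\gamma=0$, $V_{\max}=1$ and $\eta=\sqrt{C/(2n)}\le1/4$. The noiseless rewards of actions $a_0,a_1,a_2$ are

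$$
M^\star:\ \big(\tfrac14,\ \tfrac12,\ \tfrac12-\tfrac\eta2\big),\qquad
M':\ \big(\tfrac14+\eta,\ \tfrac12,\ \tfrac12+\tfrac\eta2\big).
$$

The reference plays $a_0$ and the comparator plays $a_1$. The behavior policy plays $a_0$ with probability $1/C$ and $a_1$ otherwise. The stated coefficients follow from Definition 1.

If $a_0$ is sampled $n_0$ times, ARMOR's fitting loss for $M'$ exceeds that for $M^\star$ by $n_0\eta^2$. This has mean $1/2$, so it is at most 1 with probability at least $1/2$. On that event both models are in ARMOR's version space.

Action $a_2$ gains $\frac14-\frac\eta2$ over the reference in both models, and every other policy gains strictly less in $M'$. ARMOR therefore plays $a_2$, and loses $\eta/2=\sqrt{C/(8n)}$ against $a_1$.

For CAPE, $\varepsilon(\pi^\dagger)=0$ and $\varepsilon(\pi_{\rm ref})\le90\sqrt{C\alpha_0/n}\le1/8$. Theorem 1(ii) applies with $\pi'=\pi^\dagger$. ∎

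## C Related Work

The closest results are those of Uehara and Sun (2022) and Bhardwaj et al. (2023). The former introduce model-based concentrability and also treat infinite classes, including linear mixture MDPs. A dimension-dependent rate is therefore not new in itself. Their frequentist algorithms optimize over a version space, and their posterior-sampling alternative has a Bayesian guarantee. Wang et al. (2024) obtain horizon-free, variance-dependent bounds for the same kind of optimization, using trajectory data and a Hellinger-based coefficient. Proposition 7 shows that the worst-case horizon factor cannot be reduced in the setting of (1).

A second line of work concerns computation. Mirror ascent handles the policy player when pessimistic evaluation is available as an oracle (Xie et al., 2021; Hong et al., 2024). For a small finite class, enumeration supplies that oracle, so our main computational advance is for $D>0$. Efficient pessimism is known for linear value functions (Jin et al., 2021; Zanette et al., 2021), and pointwise penalties have been used for linear mixtures (Nguyen-Tang et al., 2023). In robust MDPs, Wiesemann et al. (2013) give conservative tractable approximations for non-rectangular sets. The evaluation methods of Li et al. (2023) either take time exponential in the dimension or incur an error that depends on the degree of non-rectangularity.

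Our decision rule also builds on earlier ideas. Returning the reference unless a confidence test succeeds is the approach of Thomas et al. (2015). Petrik et al. (2016) study worst-case improvement over a baseline. Stopping a policy when it leaves the covered region appears in Kidambi et al. (2020) and van der Laan and Kallus (2026).

Finally, the proofs adapt several classical tools. Lemma 4 is a semidefinite form of John's (1948) ellipsoid argument. Lemma 5 uses a regularized version of the weights of Lewis (1978), computed by a contraction in the manner of Cohen and Peng (2015). Lemma 9 is Tropp's matrix martingale argument. The selection step is a weighted Scheffé test (Devroye and Lugosi, 2001). The Gaussian identity in Lemma 11 is the one behind the little Grothendieck inequality and Nesterov's (1998) relaxation. We use these tools to build the confidence ellipsoid of Proposition 6, and to show that relaxing the adversary over it preserves both the concentrability bound and exact policy improvement.
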